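\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\epsilon}
\newcommand{\tg}{\theta_{\mathrm g}}
\newcommand{\smin}{\sigma_{\min}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ran}{\operatorname{range}}
\newcommand{\E}{\mathrm{E}}
\def\P{{\mathrm P}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Greedy Sparse Representation in Gaussian Dictionaries:\\
The Optimal Exponent for Pursuits and Stable Encoders}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A white Gaussian signal of dimension $n$ is to be approximated by $\lfloor\alpha n\rfloor$ of the $M=\beta n$ vectors of an independent Gaussian dictionary, where $\alpha\in(0,1)$ is fixed and $n,\beta\to\infty$ at any relative rate. The best representation has distortion $\beta^{-2\theta+o(1)}$ with $\theta=\alpha/(1-\alpha)$. This paper shows that orthogonal least squares, and orthogonal matching pursuit when $M$ is subexponential, attain exactly the smaller exponent $\log(1/(1-\alpha))$. Two classes of algorithms cannot exceed this exponent, even with unlimited computation: those that see the dictionary only through $n\beta^{o(1)}$ best-match searches, and those that amplify random perturbations of the signal by at most $\sqrt n\,\beta^{o(1)}$. For amplification $\sqrt n\,\beta^a$, the optimal exponent is determined for every $a>0$ and is approached by successive refinement. For large fixed $\beta$, a corresponding threshold holds for rules with stable supports, including randomly rounded, suitably normalized polynomials of degree $o(n)$.
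\end{abstract}

\section{Introduction and Main Results}

Consider approximating a signal in $\R^n$ by $k$ vectors, called \emph{atoms}, from a dictionary of size $M$. Examining all $\binom Mk$ supports is rarely possible, so one usually picks atoms one at a time, each to match the error left by the previous ones. Jeong and Kim~\cite{JK} justified this practice by showing that, for bounded $k$ and a good dictionary of exponential size, successive selection is asymptotically as accurate as exhaustive search.

When $k$ is proportional to $n$, the evidence points the other way. For Gaussian dictionaries, Nakanishi-Ohno \emph{et al.}~\cite{NOOK} evaluated exhaustive search by the replica method, found numerically that orthogonal matching pursuit falls short of it, and concluded that there is room for better greedy algorithms. This raises three questions:
\begin{enumerate}
\item How much does greedy selection lose on a random dictionary?
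\item Can the loss be recovered by backtracking, by message passing, or by an encoder trained for the dictionary?
\item What must an encoder give up in order to do better?
\end{enumerate}
We address them at the level of the exponent with which the distortion decays in the redundancy $\beta=M/n$.

To be precise, fix $\alpha\in(0,1)$ and let $k=\lfloor\alpha n\rfloor$. The dictionary is an $n\times M$ matrix $\Phi$ with independent $N(0,1/n)$ entries and columns $\phi_1,\dots,\phi_M$. The signal $Y\sim N(0,I/n)$ is independent of $\Phi$. We call $x\in\R^M$ a \emph{$\theta$-representation} of $y$ if it has at most $k$ nonzero entries and
\[
\|y-\Phi x\|\le\beta^{-\theta}.
\]
Its \emph{distortion} is $\|y-\Phi x\|^2$. An \emph{encoder} is a measurable map $f:\R^n\to\R^M$, which may depend arbitrarily on $\Phi$ and on an independent random seed. It \emph{achieves} $\theta$ if $f(Y)$ is a $\theta$-representation of $Y$ with probability tending to $1$ (w.h.p.), and it \emph{fails at} $\theta$ if this probability tends to $0$. Except in Theorem~\ref{t:fixed}, limits are taken as $n\to\infty$ and $\beta\to\infty$ at an arbitrary relative rate. Thus $M$ may be barely superlinear, polynomial, or exponential in $n$. Logarithms are natural.

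We consider two greedy algorithms. Both add one atom at a time and refit by least squares. \emph{Orthogonal matching pursuit} (OMP)~\cite{PRK} adds the atom maximizing $|\langle\phi_i,r\rangle|$, where $r$ is the current residual. \emph{Orthogonal least squares} (OLS)~\cite{CBL} adds the atom minimizing the next residual. Put
\[
\theta_*=\frac{\alpha}{1-\alpha},\qquad \tg=\log\frac1{1-\alpha}.
\]
The first result measures the loss.

\begin{theorem}\label{t:greedy}
The following hold w.h.p.
\begin{enumerate}
\item[(a)] The best $k$-sparse representation of $Y$ has distortion $\beta^{-2\theta_*+o(1)}$.
\item[(b)] After $k$ steps, OLS has distortion $\beta^{-2\tg+o(1)}$. If $\log M=o(n)$, then so does OMP, and the distortion of OMP is at most $\beta^{-2\tg+o(1)}\|y\|^2$ for all signals $y$ simultaneously.
\end{enumerate}
\end{theorem}

For $\alpha=0.9$, for example, $\theta_*=9$ and $\tg\approx2.30$. Informally, an atom added after $t$ others multiplies the error by $\beta^{-1/(n-t)}$, while each of $k$ atoms chosen jointly is worth a factor $\beta^{-1/(n-k)}$. The two exponents agree to first order as $\alpha\to0$, in keeping with~\cite{JK}.

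The remaining results show that the exponent $\tg$ is not special to these two algorithms. A \emph{pursuit} is an algorithm that knows the signal but sees the dictionary only through \emph{searches}. In each search it specifies a measurable score function on $\R^n$, based on everything it has seen, and receives the highest-scoring atom not yet retrieved, with ties broken by index. It finally outputs a combination of at most $k$ retrieved atoms. Its computation is unrestricted.

\begin{theorem}\label{t:pursuit}
For every $\theta>\tg$ there is $q>0$ such that every pursuit making at most $n\beta^q$ searches fails at $\theta$.
\end{theorem}

OMP and OLS make $k$ searches. An iteration of CoSaMP~\cite{NT} or subspace pursuit~\cite{DM} takes $O(k)$ searches, so $\beta^{o(1)}$ such iterations cannot improve the exponent, even if they are followed by exhaustive search over all atoms encountered. For an exponentially large dictionary, an improvement takes exponentially many searches.

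Next we give the encoder the entire dictionary and limit its response to noise. Let
\[
Y_\tau=\sqrt{1-\tau^2}\,Y+\tau Z,
\]
where $Z$ is an independent copy of $Y$. An encoder has \emph{sensitivity} $A$ if
\[
\sup_{0<\tau\le1}\P\bigl(\|f(Y)-f(Y_\tau)\|>A\tau\bigr)\to0,
\]
with the same dictionary and seed in both evaluations. Every $(A/2)$-Lipschitz encoder has this property, however it was trained on $\Phi$. For $a>0$ let
\begin{equation}\label{e:Gamma}
\Gamma_a(\theta)=(1+a)^{\lfloor\theta/a\rfloor}\bigl(1+\theta-a\lfloor\theta/a\rfloor\bigr)
=\min\Bigl\{\prod_j(1+\Delta_j):\ 0\le\Delta_j\le a,\ \sum_j\Delta_j\ge\theta\Bigr\},
\end{equation}
where the equality follows from concavity of $\log(1+\Delta)$. With $\Gamma_0(\theta)=e^\theta$, this function is continuous in $(a,\theta)$ and strictly increasing in $\theta$. Define $\Theta(a)$ by
\[
\Gamma_a(\Theta(a))=\frac1{1-\alpha}.
\]
Our main result identifies $\Theta$ as the exact tradeoff between sensitivity and distortion.

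\begin{theorem}\label{t:main}
\begin{enumerate}
\item[(a)] If $a>0$ and $\theta<\Theta(a)$, then some encoder with sensitivity $\sqrt n\,\beta^a$ achieves $\theta$.
\item[(b)] If $a\ge0$ and $\theta>\Theta(a)$, then every encoder with sensitivity $\sqrt n\,\beta^a$ fails at $\theta$.
\end{enumerate}
\end{theorem}

The function $\Theta$ rises continuously from $\Theta(0)=\tg$ to $\theta_*$, which it reaches at $a=\theta_*$. Hence an encoder that beats the greedy exponent must amplify noise by more than $\sqrt n$ times a fixed power of $\beta$. The encoders in part (a) use successive refinement~\cite{EC}, with each stage reducing the error by a factor of at most $\beta^a$.

When $\beta$ is fixed, stability can be stated in terms of the support alone. A \emph{selection rule} outputs a set $S(y)\subseteq\{1,\dots,M\}$, again depending arbitrarily on $\Phi$ and a seed, and the coefficients are then fitted by least squares. The rule is \emph{stable} if
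\[
\E\,|S(Y)\triangle S(Y_\tau)|=o(n)\quad\text{whenever }\tau=O(n^{-1/2}).
\]

\begin{theorem}\label{t:fixed}
For every positive $\theta\ne\tg$ there is $\beta_0$ such that, for each fixed $\beta\ge\beta_0$, the following hold with $M=\lfloor\beta n\rfloor$ and $n\to\infty$.
\begin{enumerate}
\item[(a)] If $\theta<\tg$, then a stable rule using polynomially many arithmetic operations achieves $\theta$.
\item[(b)] If $\theta>\tg$, then every stable rule fails at $\theta$.
\end{enumerate}
\end{theorem}

Part (b) covers low-degree algorithms. Let $p:\R^n\to\R^M$ be a polynomial map of degree $D=o(n)$ with $\E\|p(Y)\|^2=O(n)$, whose coefficients are arbitrary functions of $\Phi$. Select atom $i$ if $p_i(y)$ exceeds an independent uniform threshold in $[0,1]$. The Hermite expansion gives $\E\|p(Y)-p(Y_\tau)\|^2=O(nD\tau^2)$. By the Cauchy--Schwarz inequality the support changes in $O(n\sqrt D\,\tau)$ places on average, so the rule is stable.

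These results have two limitations. First, they concern the stated classes of algorithms. They are evidence of computational hardness between $\tg$ and $\theta_*$, but are not a lower bound for all polynomial-time algorithms. Second, the encoders in Theorem~\ref{t:main}(a) are not efficient, and we prove no sensitivity bound for OMP or OLS themselves. The efficient stable rule in Theorem~\ref{t:fixed}(a) is a batched form of OMP.

The problem has been studied from several sides. The lower bound in Theorem~\ref{t:greedy}(a) is the subspace counting bound of Fletcher \emph{et al.}~\cite{FRGR} and Ak\c cakaya and Tarokh~\cite{AT}, and we include that part as a benchmark. Mulayoff and Michaeli~\cite{MM} matched its exponent with block-diagonal dictionaries when $1/\alpha$ is an integer. Their dictionaries are easy to search, so the randomness of $\Phi$ is essential to our lower bounds. For Gaussian dictionaries the closest works are~\cite{NOOK} and the study of simulated annealing in~\cite{OK}, which rest on replica calculations and experiments. Greedy encoding is also understood for sparse regression codes~\cite{VST,RV}, where the coefficients are prescribed and the number of atoms is of order $n/\log M$. Hardness results for variable selection such as~\cite{FKT} use worst-case dictionaries.

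The proof of Theorem~\ref{t:main}(b) belongs to the overlap gap method of Gamarnik and Sudan~\cite{GS}, which Gamarnik and Zadik~\cite{GZ} applied to the recovery of a planted sparse vector. We use the sequential selection of solutions along a path from Wein~\cite{W} and Bresler and Huang~\cite{BH}, and the positive correlation argument of Huang and Sellke~\cite{HS}. The new ingredient is a comparison across the scales of the real coefficients. We show that every representation with exponent above $\Theta(a)$ has a range of scales, of logarithmic width more than $a$, at which it has too little entropy to follow the signal. The location of this range depends on the representation.

Section~II analyzes the greedy algorithms. Section~III constructs the encoders of Theorem~\ref{t:main}(a), and Section~IV proves all the lower bounds on the distortion.

\section{Greedy Linear Representation}

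This section proves the upper bounds on the distortion in Theorems~\ref{t:greedy}(b) and~\ref{t:fixed}(a). We begin with facts used throughout. Write $L=\log\beta$, and let $\Phi_S$ consist of the atoms indexed by $S$. Constants $c,C>0$ depend only on fixed parameters, so that $(CL)^n=\beta^{o(n)}$. We have
\begin{equation}\label{e:binom}
\binom Mj\le\frac{\beta^jn^j}{j!}\le e^n\beta^j.
\end{equation}
If $G\sim N(0,I_d/n)$ with $d\le n$, then bounding its density gives
\begin{equation}\label{e:ball}
\P(\|G-z\|\le\e)\le C^n\e^d\quad\text{for every }z.
\end{equation}
For a $d\times l$ matrix with independent $N(0,1/n)$ entries, except with probability $2e^{-nt^2/2}$, the norm is at most $(\sqrt d+\sqrt l)/\sqrt n+t$ and, if $l\le d$, the least singular value is at least $(\sqrt d-\sqrt l)/\sqrt n-t$~\cite{DS}. If $d=n$ and $2\le l\le k$, then also~\cite[Proposition 10.4]{HMT}
\begin{equation}\label{e:smin}
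\P(\smin\le\e)\le(C\e)^{n-l+1}.
\end{equation}
A union bound shows that, for each fixed $m$, with probability at least $1-\beta^{-n}$,
\begin{equation}\label{e:good}
\|\Phi v\|\le C_m\sqrt L\,\|v\|\ \text{ for all $(m+1)k$-sparse }v,\qquad
\|\Phi v\|\ge\beta^{-C}\|v\|\ \text{ for all $k$-sparse }v.
\end{equation}

The next lemma plays the role that Wyner's covering lemma has in~\cite{JK}. Estimates of this kind for Gaussian polytopes go back to Gluskin~\cite{G}.

\begin{lemma}\label{l:cover}
For fixed $\e\in(0,1)$, w.h.p.\ every unit vector $u$ satisfies $\max_i\langle u,\phi_i\rangle^2\ge2(1-\e)L/n$.
\end{lemma}

\begin{IEEEproof}
For fixed $u$, the number of atoms with $\sqrt n|\langle u,\phi_i\rangle|\ge\sqrt{2(1-\e)L}+1$ is binomial with mean at least $n\beta^{\e/2}$. It exceeds $n$ except with probability $\exp(-cn\beta^{\e/2})$. So w.h.p.\ it exceeds $n$ at all points of a $\beta^{-1}$-net of the sphere, which has at most $(3\beta)^n$ points. Also $\|\Phi\|\le3\sqrt\beta$ w.h.p. If $\|u-u'\|\le\beta^{-1}$, then $\|\Phi^T(u-u')\|\le1$, so at most $n$ atoms have $\sqrt n|\langle u-u',\phi_i\rangle|>1$.
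\end{IEEEproof}

Consider OMP with $\log M=o(n)$. For a fixed ordered list of $k$ distinct atoms, let $\omega_t$ be the squared distance from the $t$th atom to the span of its predecessors. The variables $n\omega_t\sim\chi^2_{n-t+1}$ are independent. The probability that more than $\e n$ of them exceed $1+\e$ times their means is at most $2^ne^{-cn^2}$. There are only $M^k=e^{o(n^2)}$ lists, so w.h.p.\ this happens for none of them.

If OMP picks $\phi$ at step $t$, then $\|r_t\|^2=\|r_{t-1}\|^2-\langle r_{t-1},\phi\rangle^2/\omega_t$. By Lemma~\ref{l:cover}, for every $y$ either the residual vanishes or
\[
\log\frac{\|y\|}{\|r_k\|}\ge\sum_{t=1}^k\frac{(1-\e)L}{n\omega_t}
\ge\frac{1-\e}{1+\e}\,L\Bigl(\sum_{t=1}^k\frac1{n-t+1}-\frac{\e}{1-\alpha}\Bigr).
\]
The last sum tends to $\tg$, and $\e$ is arbitrary.

Now consider OLS, with no restriction on $M$. Fix a set $S$ of size $t<k$, condition on $Y$ and $\Phi_S$, and put $d=n-t$. Adding another atom multiplies the residual norm by $e^{-\zeta}$, where $e^{-2\zeta}\sim\mathrm{Beta}(\frac{d-1}2,\frac12)$ independently for the different atoms. The density of $\zeta$ is at least $c\sqrt{d/\zeta}\,e^{-d\zeta}$. Integrating over an interval of length $1/d$ gives
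\[
\P\bigl(\zeta\ge(1-\e)L/d\bigr)\ge c\beta^{\e-1}/\sqrt L.
\]
The probability that no atom is this good is at most $\exp(-cn\beta^\e/\sqrt L)$. By~\eqref{e:binom}, w.h.p.\ such an atom exists for every $S$. Summing $(1-\e)L/(n-t)$ over $t<k$ proves the bound for OLS.

For Theorem~\ref{t:fixed}(a) we select atoms in batches, as in~\cite{DTDS}, from fresh sections of the dictionary, as in~\cite{VST}. Let $\beta$ be large and fixed, let $J=\lceil L^2\rceil$ and $h=\lfloor k/J\rfloor$, and form $J$ disjoint sections of $\lfloor M/J\rfloor$ atoms. At stage $j$, let $G$ be the $j$th section, let $P$ project onto the orthogonal complement of the atoms already chosen, and let $u=PY/\|PY\|$. The rule adds the set $T$ of the $h$ atoms of $G$ having the largest inner products with $u$.

Write $PG_T=ug^T+W$, where $g=G_T^Tu$. Given the past and $G^Tu$, the matrix $W$ is Gaussian, with columns in a space of dimension $n-(j-1)h-1$. The minimizer and the minimum of $\|u-PG_Tx\|^2$ are
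\begin{equation}\label{e:ls}
x=\frac{(W^TW)^{-1}g}{1+g^T(W^TW)^{-1}g},\qquad \frac1{1+g^T(W^TW)^{-1}g},
\end{equation}
and $g^T(W^TW)^{-1}g$ is distributed as $n\|g\|^2/\chi^2_{n-jh}$. The chosen atoms form a fraction $\alpha/\beta+o(1)$ of the section, so for large $\beta$ we have $n\|g\|^2\ge2(1-\e)Lh$ w.h.p. Hence the final residual $r$ satisfies, w.h.p.,
\[
\log\frac1{\|r\|}\ge\frac12\sum_{j=1}^J\log\Bigl(1+\frac{2(1-\e)L\alpha/J}{1-j\alpha/J}\Bigr)-o(1).
\]
As $\beta\to\infty$ the main term is $(1-\e)L\tg(1+o(1))$. So the rule achieves any $\theta<\tg$ once $\beta$ is large.

To prove stability, run the rule also on $Y_\tau$ with $\tau\to0$, and mark that run by tildes. Orders of magnitude below are in probability, with $\beta$ fixed. Assume inductively that before stage $j$ the supports differ in $o(n)$ places and $\|u-\tilde u\|=o(1)$. Then $\|P-\tilde P\|_F^2=o(n)$. The entries of $\sqrt n\,G^Tu$ are independent standard normals and $\|G^T(u-\tilde u)\|=o(1)$, so $|T\triangle\tilde T|=o(n)$.

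Call a vector \emph{flat} if every set of $o(n)$ of its coordinates has norm $o(1)$. Isotropic Gaussian vectors of norm $O(1)$ in dimension at least $cn$ are flat, and hence so are $G^Tu$ and $g$. Take $x$ from~\eqref{e:ls} and put $z=u-G_Tx$. Both have norm $O(1)$, and they have the following properties.
\begin{enumerate}
\item[(i)] \emph{$x$ is flat.} Given $g$, its law is invariant under rotations fixing $g$. So it is a bounded multiple of $g$ plus an isotropic vector in $g^\perp$.
\item[(ii)] \emph{$G^TPz$ vanishes on $T$ and is flat.} The first claim is the normal equation. For the second, given the past, $G^Tu$ and $G_T$, the components orthogonal to $u$ of the remaining atoms are still independent Gaussians.
\item[(iii)] \emph{$\|(P-\tilde P)z\|=o(1)$.} Given the past of both runs, the law of $z$ is invariant under orthogonal maps that fix $u$ and commute with $P$. So $z$ is a multiple of $u$ plus isotropic vectors in $\ran P\cap u^\perp$ and in $\ker P$. Each of these spaces has dimension $0$ or at least $cn$, so the Frobenius bound handles the isotropic parts. Finally $(P-\tilde P)u=o(1)$ because $\tilde P\tilde u=\tilde u$.
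\end{enumerate}

Let $x'$ be the restriction of $x$ to $T\cap\tilde T$, and let $w=\tilde P(\tilde u-Gx')$. By (i) and (iii), $w=Pz+o(1)$. By (ii), $G_{\tilde T}^Tw=o(1)$. Since $\smin(\tilde PG_{\tilde T})\ge\smin(\tilde W)\ge c$, projecting $w$ off the range of $\tilde PG_{\tilde T}$ changes it by $o(1)$. The result is the new residual of $\tilde u$. The new residual of $u$ is $Pz$, whose norm is bounded below by~\eqref{e:ls}. So the new unit residuals differ by $o(1)$, which completes the induction and the proof of Theorem~\ref{t:fixed}(a).

\section{Successive Refinement in Large Steps}

This section proves Theorem~\ref{t:main}(a). Taking $a=\theta_*$ then gives the upper bound in Theorem~\ref{t:greedy}(a). The main task is to find many atoms that are jointly much better than their greedy counterparts and are also well conditioned.

\begin{lemma}[One large step]\label{l:step}
Fix $\Delta>0$ and $\e\in(0,1)$. Suppose that $d\le n$, that $\e n\le h\le d-\e n$, and that $\Delta(d-h)\le(1-\e)h$. Let $u\in\R^d$ be a unit vector, and draw at least $\e M$ independent $N(0,I_d/n)$ vectors. Then w.h.p.\ between $h-o(n)$ and $h$ of them form a matrix $\Psi$ with
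\[
\smin(\Psi)\ge c,\qquad \dist(u,\ran\Psi)\le C\beta^{-\Delta}.
\]
\end{lemma}

\begin{IEEEproof}
Put $\delta=\beta^{-\Delta}$. Keep only the vectors whose inner product with $u$ lies in $[1,2]/\sqrt n$. W.h.p.\ at least $cM$ remain, and their components in $u^\perp$ are independent with law $\mu=N(0,I_{d-1}/n)$. We look for a near dependence with positive coefficients among these components.

\emph{A distribution on near dependences.} Let $x$ be uniform on $[1,2]^h/\sqrt h$, and let $v=x/\|x\|$. Let $G$ have $h$ independent columns of law $\mu$, conditioned on $\|G\|\le3$ and $\smin(G)\ge c$, an event of probability at least $1/2$. Let $\nu$ be the law of $W=G(I-(1-\delta)vv^T)$. It is supported on the set $\mathcal G$ of matrices for which some unit vector $v\in[\frac12,2]^h/\sqrt h$ satisfies
\begin{equation}\label{e:G}
\|W\|\le3,\qquad\|Wv\|\le3\delta,\qquad\|Ww\|\ge c\,\dist(w,\R v)\ \text{ for all }w.
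\end{equation}
We claim that, for every nonempty set $I$ of columns,
\begin{equation}\label{e:spread}
\text{the density of $W_I$ relative to $\mu^I$ is at most $\kappa^{|I|}$},\qquad\kappa=\beta^{1-\e/4}.
\end{equation}

Without the conditioning, and given $v$, the rows of $W$ are independent with covariance $(I-(1-\delta^2)vv^T)/n$. So the density in~\eqref{e:spread} is at most
\[
2\sup_v\,(1-\|v_I\|^2)^{-n/2}\le2\Bigl(1+\frac{4|I|}{h-|I|}\Bigr)^{n/2}.
\]
This is at most $C^{|I|}$ when $|I|\le(1-\e/4)h$. For larger $I$ we bound the full density, which at $W\in\mathcal G$ is at most
\[
2\delta^{-(d-1)}\,\E_x\exp\Bigl(-\frac{n(\delta^{-2}-1)\|Wx\|^2}{2\|x\|^2}\Bigr).
\]
Here $W$ has $h-1$ singular values at least $c$, while $x$ has density $h^{h/2}$ on a set of diameter $1$ and $\|x\|\le2$. Integrating along the right singular vectors bounds the expectation by $h^{h/2}(C\delta^2/n)^{(h-1)/2}$. Thus the full density, and hence each marginal density, is at most $C^n\delta^{-(d-h)}\le\beta^{(1-\e/2)h}$. This is at most $\kappa^{|I|}$ when $|I|>(1-\e/4)h$, which proves~\eqref{e:spread}.

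\emph{Finding one in the sample.} We follow the proof of the spread lemma~\cite{ALWZ,FKNP}, in the planting form of~\cite{MNSZ}. There are $R=\lceil2\log_2(1/\delta)\rceil=O(L)$ rounds. Each has $h$ fresh pools of $N=\lfloor\beta^{1-\e/8}\rfloor$ sample vectors, one pool for each column. This uses $o(M)$ vectors in all.

A \emph{fragment} is a set $H$ of column indices together with vectors $(w_i)_{i\in H}$. It is \emph{completable} if there is $W\in\mathcal G$ such that, for each $i$, the $i$th column of $W$ lies in an $i$th pool of the rounds so far, or else $i\in H$ and that column equals $w_i$. Draw $X\sim\nu$ independently of the pools. We start with the completable fragment consisting of all of $X$. In each round we shrink $(H,X_H)$ from size $m$ to size $\lfloor m/2\rfloor$, stopping if it becomes empty.

Consider one round, and condition on the earlier pools. Let $f_H$ be the density of the current fragment relative to $\mu^H$, including the probability of its index set. Since $X$ is independent of the earlier pools,~\eqref{e:spread} gives, almost everywhere,
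\begin{equation}\label{e:frag}
\sum_{H\supseteq I}\int f_H\,d\mu^{H\setminus I}\le\kappa^{|I|}.
\end{equation}
Form an array $A$ from the current pools by replacing, for each $i\in H$, the vector at a uniformly random position $\pi_i$ of pool $i$ by $X_i$. Relative to an array of independent vectors, $A$ has density
\[
\mathcal Z(A)=\sum_{H',\pi'}N^{-m}f_{H'}(A_{\pi'}).
\]
Sample $(H',\pi')$ with probability proportional to its summand. This is the posterior law of $(H,\pi)$, so the fragment $(H',A_{\pi'})$ has the same conditional law as $(H,X_H)$. Define the overlap to be $\{i\in H\cap H':\pi_i=\pi_i'\}$.

Let $\mathcal Z_>$ be the sum of the terms with overlap larger than $m/2$, and put $\lambda=(4\kappa/N)^{1/4}$. Outside the overlap, the entries of $A_{\pi'}$ are fresh independent vectors. Hence~\eqref{e:frag} yields
\[
\E\,\mathcal Z_>\le\sum_{j>m/2}\binom mj(\kappa/N)^j\le(4\kappa/N)^{m/2}\le\lambda^2.
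\]
Also $\P(\mathcal Z(A)\le\lambda)\le\lambda$, because $\mathcal Z$ is the density of $A$. So the sampled overlap exceeds $m/2$ with probability at most $2\lambda$.

Replace $H$ by a subset of size $\lfloor m/2\rfloor$, containing the overlap when possible. If this is possible and $(H',A_{\pi'})$ was completable, then the new fragment is completable, since each vector of $A_{\pi'}$ outside the overlap belongs to a current pool. The failure probability therefore grows by at most $2\lambda$ in each round, and $R\lambda\to0$.

\emph{Conclusion.} W.h.p.\ some $W\in\mathcal G$ has sample vectors as all its columns outside a set $H$ with $|H|\le\delta^2h$. Let $I$ be the complement of $H$. The corresponding original vectors form $\Psi=ug^T+W_I$ with $g\in[1,2]^I/\sqrt n$. We have $\langle g,v_I\rangle\ge c$ and $\|W_Iv_I\|\le3\delta+3\|v_H\|\le9\delta$, which gives the distance bound. Finally, write $w\in\R^I\subseteq\R^h$ as $bv+w'$ with $w'\perp v$. Then $\|Ww\|\ge c\|w'\|$ and $|\langle g,w\rangle|\ge c|b|-2\|w'\|$. Together these give $\smin(\Psi)\ge c$.
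\end{IEEEproof}

To control sensitivity, we apply the lemma to increasingly fine quantizations of the signal. We use the random partition of Charikar \emph{et al.}~\cite{CCGGP}. Take a Poisson process on $\R^n\times[0,\infty)$, and let $Q_\rho(y)$ be the location of the earliest point within distance $\rho$ of $y$. If $B,B'$ are the balls of radius $\rho$ about $y,y'$, then
\begin{equation}\label{e:carve}
\P\bigl(Q_\rho(y)\ne Q_\rho(y')\bigr)=\frac{|B\triangle B'|}{|B\cup B'|}\le\frac{C\sqrt n\,\|y-y'\|}\rho .
\end{equation}

Let $\theta<\Theta(a)$. By~\eqref{e:Gamma} and continuity, there are $0<\Delta_j<\Delta_j'<a$, for $1\le j\le J$, with
\[
\sum_j\Delta_j>\theta,\qquad\prod_j(1+\Delta_j')<\frac1{1-\alpha}.
\]
Put $n_0=n$, $n_j=\lfloor n_{j-1}/(1+\Delta_j')\rfloor$, and $\rho_j=\beta^{-(\Delta_1+\dots+\Delta_j)}$, with $\rho_0=1$. Split the dictionary into $J$ equal sections, and start from $S_0=\emptyset$ and $x_0=0$.

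At stage $j$, let $y_j=Q_{\rho_j}(y)$. Project $y_j$ and the $j$th section onto the orthogonal complement of $\ran\Phi_{S_{j-1}}$, which has dimension $n_{j-1}+o(n)$. Apply Lemma~\ref{l:step} with $\Delta=\Delta_j$, with $h=n_{j-1}-n_j$, and with $u$ the direction of the projected $y_j$. Form $S_j$ by adding the first suitable set of atoms in a fixed order, and let $x_j$ be the least-squares coefficient vector of $y_j$ on $S_j$. The encoder outputs $x_J$, or $0$ if some stage finds no suitable set. It uses at most $n-n_J\le k$ atoms.

On input $Y$, w.h.p.\ every stage succeeds, and induction gives $\|Y-\Phi x_j\|\le C\rho_j$. So the encoder achieves $\theta$. In a suitable orthonormal basis, $\Phi_{S_J}$ is block triangular with $J$ diagonal blocks whose least singular values are at least $c$. Its norm is $O(\sqrt L)$ by~\eqref{e:good}. Hence $\smin(\Phi_{S_J})\ge L^{-C}$, and
\begin{equation}\label{e:tail}
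\|x_J-x_j\|\le L^C\rho_j\qquad(0\le j\le J).
\end{equation}
The same holds on input $Y_\tau$.

Given $\tau$, let $j$ be the largest index with $\rho_j\ge L\sqrt n\,\tau$, or $j=0$ if there is none. Since $\|Y-Y_\tau\|\le2\tau$ w.h.p.,~\eqref{e:carve} shows that the two runs have the same $y_1,\dots,y_j$, and hence the same $x_j$, with probability tending to $1$ uniformly in $\tau$. If $j=J$, the outputs agree. Otherwise, by~\eqref{e:tail}, they differ by at most
\[
2L^C\beta^{\Delta_{j+1}}\rho_{j+1}\le2L^{C+1}\beta^{\Delta_{j+1}}\sqrt n\,\tau\le\sqrt n\,\beta^a\tau.
\]
This proves Theorem~\ref{t:main}(a).

\section{Lower Bounds on the Distortion}

We treat pursuits first, then encoders of limited sensitivity, and finally stable selection rules.

\subsection{Pursuits}

Suppose that $h$ Gaussian atoms are added to $t$ linearly independent ones, where $t+h\le k$ and the new atoms are independent of the old ones and of the signal. The residual norm is multiplied by a factor $\varrho$, distributed as the distance from a uniform unit vector in $\R^{n-t}$ to a fixed $h$-dimensional subspace. The norm and direction of a Gaussian vector are independent, so~\eqref{e:ball} gives
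\begin{equation}\label{e:batch}
\P(\varrho\le\e)\le C^n\e^{n-t-h}.
\end{equation}
With $t=0$ and $h=k$, a union bound using~\eqref{e:binom} proves the lower bound in Theorem~\ref{t:greedy}(a).

Now take a pursuit with $Q=\lfloor n\beta^q\rfloor$ searches, where $0<q<1$. We may assume that it makes all of them and uses exactly $k$ atoms. Order these atoms by the time of retrieval, and divide them into $J$ consecutive batches of nearly equal sizes $h_1,\dots,h_J$. Put $t_j=h_1+\dots+h_j$.

For each set $T$ of $h_j$ indices, imagine running the pursuit with the atoms of $T$ deleted. This run is independent of $\Phi_T$. For each choice of $t_{j-1}$ positions in its list of retrieved atoms,~\eqref{e:batch} therefore applies when $T$ is added to the atoms at those positions. There are at most $e^{2n}\beta^{h_j+qn}$ choices of $T$ and the positions. So w.h.p.\ all of them satisfy
\[
\varrho\ge\beta^{-(h_j+2qn)/(n-t_j)}.
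\]

Let $T$ be the actual $j$th batch. The actual run agrees with the run without $T$ until it first retrieves an atom of $T$, and by then it has retrieved all earlier batches. The bound thus applies to every actual batch. The final error is at least $\|Y\|\beta^{-\theta'}$, where
\[
\theta'=\sum_{j=1}^J\frac{h_j+2qn}{n-t_j}\le\tg+\frac CJ+CJq.
\]
Choosing $J$ large and then $q$ small proves Theorem~\ref{t:pursuit}. It also completes the proof of Theorem~\ref{t:greedy}(b).

\subsection{Encoders of limited sensitivity}

Theorem~\ref{t:main}(b) follows from the case $K=n$ of the next lemma. Smaller values of $K$ will be used for Theorem~\ref{t:fixed}(b).

\begin{lemma}\label{l:converse}
Let $a\ge0$ and $\theta>\Theta(a)$. There are a finite set $\mathcal S\subset[0,\theta]$ and constants $c,C$ with the following property. Let $\beta\ge C$, let $K$ be an integer with $C\le K\le n$, and put $\tau_s=\beta^{-s}/\sqrt K$. For every encoder $f$, the probability that $f(Y)$ is a $\theta$-representation of $Y$ and
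\[
\|f(Y)-f(Y_{\tau_s})\|\le\beta^{a-s}\quad\text{for all }s\in\mathcal S
\]
is at most $C\beta^{-cn/K}+Ce^{-cn}$.
\end{lemma}

The proof has four steps. In it, $o(1)$ tends to zero as $\min(n,\beta)\to\infty$. Put $\delta=\beta^{-\theta}$, and let $\Lambda$ be the set of $k$-sparse vectors in $(\delta/\sqrt n)\mathbb Z^M$. Rounding a $k$-sparse vector toward zero puts it in $\Lambda$ and moves it by at most $\delta$. Fix a small $\eta>0$ such that $\theta/\eta$ is an integer.

\emph{Step 1: Every vector has a window of deficient scales.} The \emph{profile} of $x\in\Lambda$ is
\[
U(s)=1-\frac1n\#\{i:\sqrt n\,|x_i|>\beta^{-s}\},\qquad s\in\R.
\]
It is nonincreasing and takes values in $[1-\alpha,1]$. Call a scale $s\le\theta$ \emph{deficient} for $x$ if
\begin{equation}\label{e:def}
U(s-\eta)\le1-\alpha-2\eta+\int_s^\theta U(t)\,dt.
\end{equation}
Let $w$ be the multiple of $\eta$ in $[a+2\eta,a+3\eta)$. The \emph{windows} are
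\[
I_\sigma=\eta\mathbb Z\cap[\sigma-w,\sigma],\qquad\sigma\in\{\eta,2\eta,\dots,\theta-\eta\}.
\]
We claim that, if $\eta$ is small enough, every $x\in\Lambda$ has a window consisting entirely of deficient scales.

Suppose that some $x$ has none. The scale $s_0=\theta$ is not deficient. As long as $s_j\ge2\eta$, choose a scale $s_{j+1}\in I_{s_j-\eta}$ that is not deficient. The gaps $\Delta_j=s_j-s_{j+1}$ lie in $[\eta,a+4\eta]$, and the sequence ends at some $s_J\le\eta$. Put $t_j=s_j-\eta$ and
\[
V(t)=1-\alpha-3\eta+\int_t^\theta U.
\]
The failure of~\eqref{e:def} gives $U(t_j)\ge V(t_j)$. Since $U$ is nonincreasing,
\[
V(t_{j+1})\ge V(t_j)+\Delta_jU(t_j)\ge(1+\Delta_j)V(t_j).
\]
By~\eqref{e:Gamma}, it follows that
\[
1\ge U(t_J)\ge V(t_J)\ge(1-\alpha-3\eta)\,\Gamma_{a+4\eta}(\theta-\eta).
\]
As $\eta\to0$ the right side tends to $(1-\alpha)\Gamma_a(\theta)>1$. This proves the claim. We fix such an $\eta$ and take $\mathcal S=\{0,\eta,\dots,\theta-2\eta\}$.

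\emph{Step 2: Few vectors are deficient at a given scale in a given ball.} For $-w\le s\le\theta$ and every $z\in\R^M$, we show that
\begin{equation}\label{e:count}
\#\{x\in\Lambda:\ s\text{ is deficient for }x,\ \|x-z\|\le2\beta^{-s}\}\le\beta^{n(\theta-s-2\eta+o(1))}.
\end{equation}
After doubling the radius, we may assume that $z\in\Lambda$. Call a nonzero coordinate \emph{large} if $\sqrt n|x_i|>\beta^{-s}$, and \emph{small} otherwise. Group the vectors being counted by their support, their set of large coordinates, and the values $\lfloor\log_2(\sqrt n|x_i|/\delta)\rfloor$ at their small coordinates. Each support carries at most $(CL)^n$ groups.

Fix a group and a member $x$, with profile $U$ and with $b$ large coordinates. Within the group, a small coordinate takes at most $2\sqrt n|x_i|/\delta$ values. The large coordinates lie in a $b$-dimensional ball of radius $4\sqrt n\,\beta^{\theta-s}$ in lattice units, so by volume they jointly take at most $C^n\beta^{b(\theta-s)}$ values. Moreover,
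\[
b(\theta-s)+\sum_{i\text{ small}}\log_\beta\frac{\sqrt n|x_i|}\delta=n\int_s^\theta(1-U).
\]
Thus the group has at most $C^n\beta^{n\int_s^\theta(1-U)}$ members.

Let $j$ be the number of nonzero coordinates of $x$ outside the support of $z$. Exactly $n(1-U(s-\eta))$ coordinates exceed $\beta^{\eta-s}/\sqrt n$ in absolute value. Since $\|x-z\|\le4\beta^{-s}$, all but $16n\beta^{-2\eta}$ of them lie in the support of $z$. Using~\eqref{e:def},
\[
j\le k-n\bigl(1-U(s-\eta)\bigr)+o(n)\le n\int_s^\theta U-2\eta n+o(n).
\]
So the group has at most $\beta^{n(\theta-s-2\eta+o(1))-j}$ members. By~\eqref{e:binom}, at most $2^ke^n\beta^j$ supports have a given value of $j$. Summing over the groups proves~\eqref{e:count}.

\emph{Step 3: Two unlikely events along a path of signals.} Fix a window $I_\sigma$, and let $\tau=\tau_{\sigma-\eta}$. Let
\[
Y^0,\ Y^{1/2},\ Y^1,\ \dots,\ Y^K
\]
be a stationary Markov chain, independent of $\Phi$ and the seed, in which each half step has the law of $Y\mapsto Y_\tau$. Choose $C_0$ so that, under~\eqref{e:good}, every $\theta$-representation of a signal of norm at most $2$ has norm at most $\beta^{C_0}$. A \emph{ladder} is a sequence $x_0,\dots,x_m\in\Lambda$ such that
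\begin{enumerate}
\item[(i)] each $x_j$ has norm at most $\beta^{C_0}$ and is deficient at every scale in $I_\sigma$;
\item[(ii)] for $j\ge1$, the distance $D_j$ from $x_j$ to the span of $x_0,\dots,x_{j-1}$ lies in $[\beta^{-\sigma},\beta^{w-\sigma}]$;
\item[(iii)] each $\Phi x_j$ is within $L\delta$ of one of $Y^0,Y^1,\dots,Y^K$.
\end{enumerate}

We bound the expected number of ladders. There are at most $\beta^{C_1n}$ choices of $x_0$, where $C_1$ does not depend on $m$. Given $x_0,\dots,x_{j-1}$, classify $x_j$ by a scale $s\in I_\sigma$ with $\beta^{-s-\eta}\le D_j\le\beta^{-s}$. The ball of radius $\beta^{C_0}$ in the span of the earlier vectors has a $\delta$-net of size $\beta^{O(m)}$, and $x_j$ is within $2\beta^{-s}$ of a net point. For fixed $m$,~\eqref{e:count} therefore leaves at most $\beta^{n(\theta-s-2\eta+o(1))}$ choices of $x_j$.

Given the signals and $\Phi x_0,\dots,\Phi x_{j-1}$, the vector $\Phi x_j$ is Gaussian with covariance $D_j^2I/n$. By~\eqref{e:ball}, it satisfies (iii) with conditional probability at most
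\[
(K+1)\,C^n(L\delta/D_j)^n\le\beta^{-n(\theta-s-\eta-o(1))}.
\]
Each $j\ge1$ thus contributes a factor $\beta^{-n(\eta-o(1))}$ to the expected count. We fix $m=\lceil(C_1+2)/\eta\rceil$ and obtain
\begin{equation}\label{e:ladder}
\P(\text{a ladder exists})\le\beta^{-n}.
\end{equation}

Call the path \emph{degenerate} if $Y^0,Y^1,\dots,Y^K$ are all within $L\beta^{-\sigma}$ of one subspace of dimension at most $m$. With $K'=\lfloor K/(m+1)\rfloor$, the $m+1$ vectors
\[
Y^{jK'}-(1-\tau^2)^{K'}Y^{(j-1)K'},\qquad1\le j\le m+1,
\]
are independent $N(0,v^2I/n)$, where $v^2=1-(1-\tau^2)^{2K'}\ge c\beta^{2(\eta-\sigma)}$. On a degenerate path, the matrix they form has least singular value at most $2\sqrt{m+1}\,L\beta^{-\sigma}$. By~\eqref{e:smin},
\begin{equation}\label{e:degen}
\P(\text{the path is degenerate})\le(CL\beta^{-\eta})^{n-m}\le\beta^{-\eta n/2}.
\end{equation}

\emph{Step 4: An insensitive encoder forces one of these events.} Fix the seed and a dictionary satisfying~\eqref{e:good}. Call an ordered pair $(y,y')$ \emph{good} if $\|y\|\le2$, if $f(y)$ is a $\theta$-representation of $y$ whose rounding is deficient throughout $I_\sigma$, and if
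\[
\|f(y)-f(y')\|\le\beta^{a+\eta-\sigma}.
\]
Let $p_\sigma$ be the conditional probability that $(Y,Y_\tau)$ is good. On $L^2$ of the law of $Y$, define
\[
(\mathcal T\psi)(y)=\E\bigl[1\{(Y,Y_\tau)\text{ is good}\}\,\psi(Y_\tau)\mid Y=y\bigr].
\]
By reversibility, the probability that $(Y^t,Y^{t+1/2})$ and $(Y^{t+1},Y^{t+1/2})$ are good for all integers $0\le t<K$ equals
\begin{equation}\label{e:jensen}
\langle1,(\mathcal T\mathcal T^*)^K1\rangle\ge\|\mathcal T^*1\|^{2K}\ge p_\sigma^{2K}.
\end{equation}
The first inequality is Jensen's inequality for the spectral measure of the positive operator $\mathcal T\mathcal T^*$, as in~\cite{HS}.

Suppose that all these pairs are good, and let $z_t$ be the rounding of $f(Y^t)$. By~\eqref{e:good}, $\|Y^t-\Phi z_t\|\le C\sqrt L\,\delta$. Also $\|z_{t+1}-z_t\|\le2\beta^{a+\eta-\sigma}+2\delta$. Select $z_0$, and then scan the sequence, selecting $z_t$ whenever its distance from the span of the selected vectors exceeds $\beta^{-\sigma}$. At such a time $z_{t-1}$ is within $\beta^{-\sigma}$ of that span, so the distance is at most
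\[
\beta^{-\sigma}+2\beta^{a+\eta-\sigma}+2\delta\le\beta^{w-\sigma}.
\]
If $m+1$ vectors are selected, they form a ladder. Otherwise every $z_t$ is within $\beta^{-\sigma}$ of the span of at most $m$ vectors of $\Lambda$. The difference between $z_t$ and its projection on this span is $(m+1)k$-sparse, so~\eqref{e:good} shows that the path is degenerate.

Set $p_\sigma=0$ when~\eqref{e:good} fails. Averaging~\eqref{e:jensen} over the dictionary and seed, and using~\eqref{e:ladder} and~\eqref{e:degen}, gives
\[
(\E p_\sigma)^{2K}\le\E p_\sigma^{2K}\le2\beta^{-\eta n/2}.
\]
By Step 1, the probability in Lemma~\ref{l:converse} is at most $\sum_\sigma\E p_\sigma+\P(\|Y\|>2)+\beta^{-n}$. This proves the lemma and completes the proof of Theorem~\ref{t:main}.

\subsection{Stable selection rules}

A stable support need not have stable least-squares coefficients. We obtain such coefficients by averaging over nearby signals, which enlarges the support by only $o(n)$.

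Let $\theta>\tg$. Choose $\alpha'\in(\alpha,1)$ and $\theta'$ with $\log(1/(1-\alpha'))<\theta'<\theta$. We will apply Lemma~\ref{l:converse} with $\alpha'$, $\theta'$ and $a=0$, and we fix $\beta$ large enough for that purpose. Suppose that a stable rule yields a $\theta$-representation with probability at least $2p>0$ along a subsequence of $n$. Take $K=\lfloor\gamma n\rfloor$, with $\gamma>0$ so small that the bound in the lemma is eventually below $p/4$.

Let $x(y)$ be the least-squares coefficient vector on $S(y)$. Put $F(y)=(x(y),1)\in\R^{M+1}$ if~\eqref{e:good} holds, $\|y\|\le2$, $|S(y)|\le k$, and the error is at most $\beta^{-\theta}$. Put $F(y)=0$ otherwise. (A rule that selects more than $k$ atoms is counted as unsuccessful.) Then $\|F\|$ is bounded by a constant depending on $\beta$. For constants $l,R$ to be chosen, let $\rho=R/\sqrt n$, add independent copies $Z_1,\dots,Z_l$ of $Y$ to the seed, and define
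\[
\bar F(y)=\frac1l\sum_{j=1}^lF\bigl(\sqrt{1-\rho^2}\,y+\rho Z_j\bigr).
\]

At each $y$, this differs from its mean over the $Z_j$ by $O(1/l)$ in mean square. Taking that mean multiplies the degree-$j$ Hermite component of $F$ by $(1-\rho^2)^{j/2}$. Since
\[
2(1-\rho^2)^j\bigl(1-(1-\tau^2)^{j/2}\bigr)\le2j\tau^2e^{-j\rho^2}\le\tau^2/\rho^2
\]
and $\tau_s^2\le1/K$, we obtain
\begin{equation}\label{e:smooth}
\E\|\bar F(Y)-\bar F(Y_{\tau_s})\|^2\le C(\beta)\Bigl(\frac1l+\frac1{\gamma R^2}\Bigr),\qquad s\in\mathcal S.
\end{equation}

Let $f(y)$ be the first $M$ coordinates of $\bar F(y)$ divided by the last one, or $0$ if the last one vanishes. The last coordinate of $\bar F(Y)$ lies in $[0,1]$ and has mean at least $2p-o(1)$. So it is at least $p$ with probability at least $p-o(1)$. The division is a Lipschitz map on bounded vectors whose last coordinate is at least $p/2$. By~\eqref{e:smooth} and Markov's inequality, we can therefore choose $l$ and $R$ so that, with probability at least $p/2$, the last coordinate is at least $p$ and
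\[
\|f(Y)-f(Y_{\tau_s})\|\le\beta^{-\theta'}\le\beta^{-s}\quad\text{for all }s\in\mathcal S.
\]

On this event, $f(Y)$ is a convex combination of $\theta$-representations of at most $l$ perturbed signals. W.h.p.\ each of these signals is within $o(1)$ of $Y$, so $\|Y-\Phi f(Y)\|\le\beta^{-\theta}+o(1)\le\beta^{-\theta'}$. By stability, w.h.p.\ their selected sets differ from $S(Y)$, and hence from one another, in $o(n)$ places. So $f(Y)$ has at most $k+o(n)\le\lfloor\alpha'n\rfloor$ nonzero entries. The event of Lemma~\ref{l:converse} thus has probability at least $p/2-o(1)$, contrary to the choice of $\gamma$. This proves Theorem~\ref{t:fixed}(b).

\end{document}
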